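# Rich Bayesian Last Layers Away from the Data: Blow-Up, Collapse and a Repair

Claude

*Autonomous unpublished manuscript*

## Abstract

Rich-BLL approximates the Neural Tangent Kernel Gaussian process (NTK-GP) by regressing the gradient features of a network on its last-layer features. The regression is fitted on the training inputs, but epistemic uncertainty matters most elsewhere. We ask what Rich-BLL reports outside the support of the data. At finite width, one barely active ReLU unit can make its variance arbitrarily large. In a simple random model, it exceeds the NTK-GP variance by a factor of at least the order of the width. For wide deep ReLU networks on $d$-dimensional inputs, we give matching upper and lower bounds that reveal a phase transition in the ridge $\lambda$ of the regression, at $\lambda_c=N^{-1/(2d+4)}$ for $N$ training points. Below this threshold the variance diverges at almost every point outside the support. Above it the variance collapses to that of a plain Bayesian last layer. No ridge schedule recovers the NTK-GP, even up to a constant factor. Fitting the same regression on $o(N)$ unlabelled points that cover the test region recovers it with vanishing relative error.

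## 1 Introduction

Linearizing a network in all of its parameters gives a Gaussian process with the Neural Tangent Kernel (Jacot et al., 2018; He et al., 2020; Immer et al., 2021). Its posterior is expensive, so inference is often restricted to the readout weights. The resulting Bayesian last layer (BLL) is cheap, but its variance is smaller (Snoek et al., 2015; Kristiadi et al., 2020).

Calvo-Ordoñez et al. (2026) introduced Rich-BLL to close this gap. They predict the earlier-layer gradients linearly from the last-layer features and absorb the predictor into the last-layer prior. They prove that the resulting variance is at least that of a BLL. Their Proposition B.4 bounds its distance from the NTK-GP in terms of the prediction error at the test point. That error is left uncontrolled when the test point lies away from the data, which is the case in out-of-distribution detection and exploration.

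We study that case. The following picture is only intuition, but it suggests the answer. In one dimension, a last-layer function resembles a cubic spline, and a draw from the NTK prior resembles a Brownian path. Rich-BLL fits the spline to the path on the data and continues it outwards. If the fit resolves a length $h$, its slope at the edge of the data has variance of order $1/h$. At distance $t$, it therefore reports about $t^2/h$, where the NTK-GP reports about $t$. A better fit on the data gives a worse answer away from them.

**Table 1.** Predictive variance of a wide network at distance $t$ from the support, as $N\to\infty$.

| Method | Variance |
|---|---|
| NTK-GP | bounded, at least $ct$ |
| BLL | of order $t^3$ |
| Rich-BLL, $\lambda\gg\lambda_c$ | same limit as the BLL |
| Rich-BLL, $\lambda\asymp\lambda_c$ | at most $Ct^2$ |
| Rich-BLL, $\lambda\ll\lambda_c$, including $\lambda=0$ | diverges almost everywhere |
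| Rich-BLL with context points | $(1+o(1))\times$ NTK-GP |

We make four contributions:

- We show that at finite width and arbitrary weights, the least-squares variance has a pole where a ReLU unit dies. Random networks come close enough to such a pole to overshoot by a factor of the width.
- For wide networks, we determine the order of the variance outside the support as a function of sample size, subsample spacing and ridge. A special case is the sharp convergence rate $N^{-1/(d+3)}$ of the BLL variance there.
- We prove that no ridge matches the NTK-GP outside the support. Any ridge that matches it on the data overshoots outside by at least order $N^{1/(d+1)}$.
- We prove that fitting on unlabelled context points removes the problem, without changing the form of the predictor.

## 2 Preliminaries

Split the parameter gradient of a network as $\phi^p=(\phi^m,\phi^r)$, where $\phi^r$ consists of the $r$ last-layer features. There are $N$ training inputs and a fixed noise variance $\sigma^2>0$. Put $\tau=\sigma^2/N$.

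Let $X=\{x_1,\dots,x_k\}$ be the inputs used by the method, and write $\|u\|_X^2=k^{-1}\sum_i u(x_i)^2$. We take $k=N$ unless stated otherwise; $k<N$ gives the subsampled variant. The posterior variance of a feature map $\phi$ is
$$S(x)=\sup_\beta\big\{2\beta^\top\phi(x)-\|\beta\|^2-\tau^{-1}\|\beta^\top\phi\|_X^2\big\}.\tag{1}$$
The maps $\phi^p$, $\phi^r$ and $\phi^B=(A\phi^r,\phi^r)$ give $S^{\rm ntk}$, $S^{\rm bll}$ and the Rich-BLL variance $S^B$. With $\Phi^m,\Phi^r$ the feature matrices on $X$,
$$A=\Phi^{m\top}(\Phi^r\Phi^{r\top}+\lambda I)^{-1}\Phi^r .\tag{2}$$
The case $\lambda=0$ means the limit $\lambda\downarrow0$, which is minimum-norm least squares. Calvo-Ordoñez et al. define the method with $\lambda=0$ and use $\lambda=1$ in their image experiments. With $\hat\Sigma=k^{-1}\Phi^{r\top}\Phi^r$, their Theorem 3.1 gives
$$S^B(x)=\phi^r(x)^\top\big(\hat\Sigma/\tau+(I+A^\top A)^{-1}\big)^{-1}\phi^r(x).\tag{3}$$

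These variances depend only on the kernels $k^r$ and $k^m$ of the two feature blocks. At infinite width we use the limiting kernels, and place the inputs on the sphere $\mathbb S^d\subset\mathbb R^{d+1}$.

**Assumption 2.1 (kernels).** Both kernels are power series in $x^\top x'$ with nonnegative, summable coefficients. On spherical harmonics of degree $n\ge0$, the eigenvalue of $k^r$ is $\mu_n\asymp(1+n)^{-(d+3)}$, and that of $k^m$ is $\asymp(1+n)^{-(d+1)}$.

This holds for fully connected ReLU networks with at least two hidden layers. The decay rates are Corollaries 2 and 3 of Bietti and Bach (2021); see also Haas et al. (2023). All eigenvalues are positive because they are nonincreasing along each parity (Appendix A.3).

Let $\mathbb S_+$ be an open hemisphere, which represents $\mathbb R^d$ after appending a constant coordinate and normalizing. The support $\Omega\subset\mathbb S_+$ is compact and is the closure of a nonempty open set with smooth boundary. It may have holes and several components.

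**Assumption 2.2 (data).** The points of $X$ are distinct, lie in $\Omega$, and have *resolution* $h_X=o(\tau^{1/(d+3)})$. This means that every ball of radius $h_X$ centred in $\Omega$ contains a fraction $\asymp h_X^d$ of them.

We call $X$ *separated* if its mutual distances are at least $ch_X$. For i.i.d. points with a density bounded above and below on $\Omega$, a Chernoff bound on a net gives resolution $h_X=C(\log k/k)^{1/d}$, almost surely for large $k$.

In the wide limit, the constants $c$, $C$ and those in $\asymp$ may depend on the kernels, the domains, $\sigma$ and the constants in these assumptions. They do not depend on $N$, $\lambda$ or the test point unless indicated.

## 3 Methodology

We first treat least squares at finite width, where a single unit causes the blow-up. We then ask whether a ridge can cure it, and answer this in the wide limit. Finally, we change the points on which $A$ is fitted.

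### 3.1 Least squares at finite width

Let $\psi(x)$ be the output of arbitrary earlier layers, and let
$$f(x)=a_0+r^{-1/2}\sum_{j<r}a_j\,z_j(x)_+,\qquad z_j(x)=w_j^\top\psi(x)+b_j .$$

**Proposition 3.1.** *Let $\lambda=0$. Suppose that $z_j=\delta>0$ at one training input and $z_j<0$ at all the others. Suppose also that column $j$ of $\Phi^r$ is not in the span of the other columns. Then, for every $x$,*
$$S^B(x)\ \ge\ \frac{z_j(x)_+^2}{\delta^2}\cdot\frac{a_j^2}{r+a_j^2/\sigma^2}.$$

The proof is in Appendix A.1. The weights may be trained, and the span condition is automatic when $\Phi^r$ has full column rank. As $\delta\downarrow0$ the bound diverges, while $S^{\rm ntk}(x)\le\|\phi^p(x)\|^2$ stays bounded. Such units need not be planted.

**Theorem 3.2.** *Fix $\psi$, and suppose the $\psi(x_i)$ are i.i.d. uniform in the unit ball of $\mathbb R^d$, with $d\ge4$. Draw all entries of the $w_j,b_j,a_j$ independently from $\mathcal N(0,1)$. Let $\lambda=0$ and*
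$$N^{2/(d+1)}\ll r\ll N^{(d-1)/(d+1)}.$$
*For every $x$ with $\|\psi(x)\|>1$ and every $\epsilon>0$, there is $c>0$ such that $\mathbb P(S^B(x)\ge cr)\ge1-\epsilon$ for large $N$. In contrast, $\mathbb E\,S^{\rm ntk}(x)=O(1)$.*

The proof is in Appendix A.1. Here $r<N$, as in the original formulation. For large $d$, the range covers nearly all widths $r=N^a$ with $0<a<1$.

### 3.2 Wide networks with an arbitrary ridge

Let $\mathcal H$ be the reproducing kernel Hilbert space of $k^r$, and define
$$v(x)=\sup\{u(x)^2:\ \|u\|_{\mathcal H}\le1,\ u=0\text{ on }\Omega\},\qquad \gamma(x)=v(x)+|\nabla v(x)|.$$
Thus $v$ is the BLL variance after noiseless observation of all of $\Omega$.

**Proposition 3.3.** *The function $v$ is continuously differentiable. At distance $t>0$ from $\Omega$,*
$$v(x)\asymp t^3,\qquad\gamma(x)\le Ct^2,\qquad ct\le S^{\rm ntk}(x)\le C.$$
*Moreover, $\nabla v\ne0$ almost everywhere in $\mathbb S_+\setminus\Omega$.*

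The proof is in Appendix A.3.

Put $\rho=\lambda/k$. The finest length that survives both the regression and the conditioning turns out to be
$$h_*=\max\Big\{h_X,\ \min\big\{\rho^{1/(d+3)},\ (\tau\rho^2)^{1/(3d+7)}\big\}\Big\}.$$
Define
$$T=\tau^{1/(d+3)}+\min\big\{h_*^{-1},\ \tau h_*^{-(d+2)}\big\}.$$

**Theorem 3.4.** *Under Assumptions 2.1 and 2.2, fix $x\in\mathbb S_+\setminus\Omega$. For all sufficiently large $N$, the following hold for every $\lambda\ge0$.*

1. *If $|\nabla v(x)|\ge\alpha v(x)$ for a fixed $\alpha>0$, then $S^B(x)\ge v(x)+c_\alpha\gamma(x)\,T$.*
2. *If $X$ is separated or $h_*>h_X$, then $S^B(x)\le v(x)+C\gamma(x)\,T$.*

The proof is in Appendices A.4 and A.5.

Up to constants, Rich-BLL adds to the limiting BLL variance a multiple of that variance's own gradient. Tuning changes the multiple $T$, but not the profile $\gamma$. Letting $\lambda\to\infty$ gives $S^{\rm bll}(x)-v(x)\asymp N^{-1/(d+3)}$ at almost every $x$.

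Subsampling acts like a ridge. For $\lambda=0$ and a separated subsample, the second term of $T$ has order $\min\{k^{1/d},k^{(d+2)/d}/N\}$. It diverges once $k\gg N^{d/(d+2)}$.

**Corollary 3.5.** *Let $k=N$, and let the inputs be i.i.d. with a density bounded above and below on $\Omega$. Put $\lambda_c=N^{-1/(2d+4)}$. Almost surely, the following hold for every ridge schedule $\lambda=\lambda_N$. "Almost every $x$" refers to $\mathbb S_+\setminus\Omega$.*

1. ***Phase transition.*** *At almost every $x$, $S^B(x)\to\infty$ if $\lambda/\lambda_c\to0$, and $S^B(x)\to v(x)$ if $\lambda/\lambda_c\to\infty$. For $\lambda=0$, the growth is at least of order $(N/\log N)^{1/d}$.*
2. ***No ridge works.*** *There is no $K<\infty$ such that, at almost every $x$, $K^{-1}\le S^B(x)/S^{\rm ntk}(x)\le K$ for all large $N$.*
3. ***Accuracy on the data forces blow-up.*** *If $\sum_iS^B(x_i)\ge c\sum_iS^{\rm ntk}(x_i)$ for all large $N$, then $S^B(x)\ge c(x)N^{1/(d+1)}$ eventually, with $c(x)>0$ at almost every $x$.*

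The proof is in Appendix A.6.

### 3.3 Fitting the projection on context points

The regression (2) uses no labels, so it can be fitted at any inputs. Let $\Omega'\supset\Omega$ be a smooth domain in $\mathbb S_+$, or the whole sphere. Let $Z\subset\Omega'$ have resolution $h_Z$ in $\Omega'$. We fit $A$ on $Z$ and keep the training inputs in $\hat\Sigma$.

**Theorem 3.6.** *Under Assumptions 2.1 and 2.2, suppose $h=\max\{h_X,h_Z\}\le\tau^{1/(d+1)}$, and use the ridge $\lambda=|Z|h^{d+3}$. Then*
$$\sup_{x\in\Omega'}\left|\sqrt{\frac{S^B(x)}{S^{\rm ntk}(x)}}-1\right|\le C\big(hN^{1/(d+1)}\big)^{1/2}.$$

The proof is in Appendix A.7. With i.i.d. training inputs, uniformly drawn context points give vanishing relative error as soon as $|Z|\gg N^{d/(d+1)}\log N$. The guarantee holds both on and off the support. Prediction still uses (3), so it needs no gradients at test time.

## 4 Related Work

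**Last-layer and linearized uncertainty.** The closest work is Calvo-Ordoñez et al. (2026). Their concentration bounds compare empirical and population versions of Rich-BLL. Our results concern its distance from the NTK-GP and do not contradict them. Wilson et al. (2026) compare last-layer and full linearizations through their free energies, without analysing the projection. Fiedler and Lucia (2023) adjust BLL extrapolation through the prior scale. Units that fire on very few inputs have been observed in trained networks (Liang et al., 2025). Context points are an established device in function-space inference (Sun et al., 2019; Cinquin et al., 2024).

**Kriging with the wrong smoothness.** In the wide limit, $A^\top$ applies a smooth kernel regression to a rougher process. Inside the sampled domain this is known to be benign (Narcowich et al., 2006; Tuo and Wang, 2020; Wynne et al., 2021). The approximation step in Theorem 3.6 is an estimate of that type. M. L. Stein (1999, Chapter 3) shows in one-dimensional stationary examples that extrapolation is more sensitive to misspecification than interpolation. Lederer et al. (2019) bound posterior variances using nearby observations. We know of no earlier two-sided rate outside the support for general smooth domains, with noise and regularization.

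**Boundary regularity.** Our upper bound adapts the difference-quotient method of Savaré (1998), which gains half a derivative for Dirichlet problems. Our lower bound moves the domain, in the spirit of Hadamard's formula and of Pohozaev identities (Ros-Oton and Serra, 2014). Rotation invariance turns that motion into $\nabla v$.

## 5 Conclusion

Outside the data, Rich-BLL fitted on the training inputs does not approximate the NTK-GP of a wide ReLU network. It diverges, returns to the BLL, or has the wrong profile near the boundary. Divergence may still be useful for ranking outliers, but its magnitude is set by the resolution of the regression. Fitting on unlabelled points in the test region restores the NTK-GP.

The results have limits. Theorems 3.4 and 3.6 take the width to infinity first and do not cover feature learning. Their constants depend on dimension and depth. The finite-width results are lower bounds only. We have run no experiments.

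## Appendix A. Proofs

### A.1 Finite width

*Proof of Proposition 3.1.* On the training set, the gradient with respect to $b_j$ equals $a_j/\delta$ times column $j$ of $\Phi^r$. By the span condition, the coordinate vector $\mathbf e_j$ is orthogonal to $\ker\Phi^r$. The corresponding row of $A$ is therefore $(a_j/\delta)\mathbf e_j^\top$.

So $\phi^B$ contains the feature $\xi(x)=a_jz_j(x)_+/(\delta\sqrt r)$, and $\sum_i\xi(x_i)^2=a_j^2/r$. Restricting (1) to this feature gives $S^B(x)\ge\xi(x)^2/(1+a_j^2/(r\sigma^2))$. ∎

*Proof of Theorem 3.2.* For an independent Gaussian vector $w$, let $M_1\ge M_2$ be the two largest values of $w^\top\psi(x_i)$, and let $i^*$ be the maximizing index. Put $\epsilon_N=N^{-2/(d+1)}$.

A cap of depth $\eta$ in the ball has probability asymptotic to $c\eta^{(d+1)/2}$. Hence $(1-M_1/\|w\|,\,1-M_2/\|w\|)/\epsilon_N$ converges in law to the first two points of a Poisson process with atomless intensity. Since $r\epsilon_N\to\infty$, for each fixed $K$,
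$$\mathbb P(M_1-M_2\le K/r)\to0.\tag{4}$$

A given point of the ball lies in the cap of depth $\eta$ for at most a fraction $C\eta^{(d-1)/2}$ of directions. Let $I$ be a random set of at most $r$ indices, with $w$ independent of $I$ and the data. Then
$$\mathbb P(i^*\in I)\le\mathbb P(1-M_1/\|w\|>K'\epsilon_N)+Cr(K'\epsilon_N)^{(d-1)/2}.\tag{5}$$
Letting $N\to\infty$ and then $K'\to\infty$ shows that this tends to zero, uniformly in $I$.

Call unit $j$ *grazing* if $0<M_1(w_j)+b_j\le K/r$. Given everything except $b_j$, this has probability at most $K/r$. The span of the other columns contains at most $r$ coordinate vectors and does not depend on $w_j$. By (4), (5) and a union bound, with probability $1-o(1)$ every grazing unit satisfies both hypotheses of Proposition 3.1.

Put $t=(\|\psi(x)\|-1)/2$. The conditions
$$\|w_j\|\le2,\qquad |a_j|\ge1,\qquad w_j^\top\psi(x)\ge\|w_j\|+t$$
have positive probability, independent of $N$. They imply $|M_1|\le2$, so such a unit is grazing with conditional probability at least $c'K/r$.

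The units are independent given the data. Some unit therefore meets these conditions and is grazing, except with probability $e^{-c'' K}$. For that unit $z_j(x)\ge t$, and so
$$S^B(x)\ge\frac{t^2r^2}{K^2(r+\sigma^{-2})}.$$
Choose $K$ large. Finally, $\mathbb E S^{\rm ntk}(x)\le\mathbb E\|\phi^p(x)\|^2=O(1)$, because the $a_j$ are independent and centred. ∎

### A.2 Notation and sampling inequalities

Put $s=(d+3)/2$. By Assumption 2.1, $\mathcal H$ and the space $\mathcal G$ of $k^m$ are the Sobolev spaces $H^s$ and $H^{s-1}$, with equivalent norms. The space of the full NTK is also $H^{s-1}$.

An unmarked norm is the $\mathcal H$ norm, which is rotation invariant, and $\|\cdot\|_a$ is the $H^a$ norm. Write $\phi_x=k^r(x,\cdot)$, and let $\Pi_n$ project onto harmonics of degree $n$. We identify $\phi^r(x)$ with $\phi_x$. Then $A^\top:\mathcal G\to\mathcal H$ is kernel ridge regression: $A^\top g$ minimizes $\|u-g\|_X^2+\rho\|u\|^2$. For $\rho=0$, it is the minimum-norm interpolant.

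Let $Eu$ be the Stein extension of $u|_\Omega$ to the sphere (E. M. Stein, 1970, Chapter VI). It is bounded from $H^a(\Omega)$ to $H^a$ for all $0\le a\le s$. We also use that a smooth bump of height one and radius $\eta$ has squared $H^a$ norm at most $C\eta^{d-2a}$.

The next inequalities are standard (see Arcangéli et al., 2007).

**Lemma A.1.** *For $a\in\{s-1,s\}$, $h_X\le h\le1$ and $u\in H^a$,*
$$\|u\|_X^2+h^{2a}\|u\|_a^2\asymp\|u\|_{L^2(\Omega)}^2+h^{2a}\|u\|_a^2,\qquad \sup_\Omega|u|^2\le Ch^{-d}\big(\|u\|_{L^2(\Omega)}^2+h^{2a}\|u\|_a^2\big).$$

*Proof.* Replace $u$ by $Eu$. The second claim is the rescaled Sobolev embedding, since $a>d/2$.

For the first, let $\omega(y)=\sup_{B(y,h_X)}|u-u(y)|$. Apply the rescaled Sobolev and Poincaré inequalities on each ball and integrate over $y$. As $a\ge1$, interpolation gives, for any $\epsilon>0$,
$$\|\omega\|_{L^2}^2\le C\big(h_X^2\|u\|_1^2+h_X^{2a}\|u\|_a^2\big)\le\epsilon\|u\|_{L^2(\Omega)}^2+C_\epsilon h_X^{2a}\|u\|_a^2 .$$
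Consider the measure $k^{-1}h_X^{-d}\,dy$ on pairs $(x_i,y)\in X\times\Omega$ at distance at most $h_X$. Its marginals are comparable to the empirical measure and to volume. Thus each of $\|u\|_X^2$ and $\|u\|^2_{L^2(\Omega)}$ is at most $C$ times the sum of the other and $\|\omega\|_{L^2}^2$. Take $\epsilon$ small. ∎

### A.3 The limiting variance and its dependence on the domain

For a closed set $D$, let $e(x,D)$ be the projection of $\phi_x$ onto $\{u\in\mathcal H:u|_D=0\}$. Put $v(x,D)=\|e(x,D)\|^2$, so that $v(x)=v(x,\Omega)$. For $D\subset D'$, the projections are nested, and
$$\|e(x,D)-e(x,D')\|^2=v(x,D)-v(x,D').\tag{6}$$

*Proof of Proposition 3.3.* Since $s-d/2=3/2$, the space $\mathcal H$ embeds in $C^{1,1/2}$. So $x\mapsto\phi_x$ and $v$ are continuously differentiable.

A function $u$ vanishing on $\Omega$ has zero gradient there. Hence $|u(x)|\le C\|u\|t^{3/2}$ and $|\nabla u(x)|\le C\|u\|t^{1/2}$. The first bound gives $v\le Ct^3$. For $u=e(x,\Omega)$ we have $\nabla v(x)=2\nabla u(x)$, so the second gives $|\nabla v|\le Ct^2$.

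A bump of radius $t/4$ at $x$ gives $v\ge ct^3$ and, by (1), $S^{\rm ntk}\ge ct$. Also, $S^{\rm ntk}$ is at most the prior variance.

Locally in $x\in\mathbb S_+\setminus\Omega$, we have $|x^\top y|\le1-c$ for all $y\in\Omega$. The power series of $k^r$ then shows that $x\mapsto\phi_x|_\Omega$ is real analytic into $H^s(\Omega)$. The vector $\phi_x-e(x,\Omega)$ is a bounded linear function of this restriction. Hence $v(x)=k^r(x,x)-\|\phi_x-e(x,\Omega)\|^2$ is real analytic.

Each component of $\mathbb S_+\setminus\Omega$ touches $\partial\Omega$, where $v=0$, while $v>0$ inside the component. So $v$ is not constant on it, and its critical set has measure zero. ∎

**Lemma A.2.** *Let $F_\eta$ be the flow of an odd polynomial tangent vector field $V$. Then $\|u\circ F_\eta\|\le e^{C|\eta|}\|u\|$.*

*Proof.* The eigenvalue of $(x^\top x')^j$ on degree $n$ is zero unless $j-n$ is even and nonnegative. In that case it is
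$$m_{j,n}=c_d\,\frac{j!}{2^j\,\big(\frac{j-n}2\big)!\ \Gamma\big(\frac{j+n+d+1}2\big)}$$
(Azevedo and Menegatto, 2014). Therefore
$$m_{j,n}-m_{j,n+2}=\frac{2n+d+1}{j+n+d+1}\,m_{j,n}\ge0 .$$
For $n'\in[n/2,n]$ of the same parity as $n$, this formula gives $m_{j,n'}-m_{j,n'+2}\ge\frac12(m_{j,n}-m_{j,n+2})$. There are at least $n/4$ such $n'$; let $n_0$ be the least. Sum over them, and then over $j$ with the coefficients of $k^r$. For $n\ge1$ we obtain
$$0\le\mu_n-\mu_{n+2}\le8\mu_{n_0}/n\le C\mu_n/n .\tag{7}$$

As differential operators, $V$ and its adjoint $-V-\operatorname{div}V$ preserve parity and raise polynomial degree by a bounded amount. So $\Pi_{n'}V\Pi_n=0$ unless $n'-n$ is even and bounded. Also, $\|V\Pi_n\|_{L^2\to L^2}\le C(1+n)$.

Let $\Lambda=\sum_n\mu_n\Pi_n$. By (7), the operator
$$\Lambda^{-1/2}V\Lambda^{1/2}-V=\sum_{n,n'}\big(\sqrt{\mu_n/\mu_{n'}}-1\big)\Pi_{n'}V\Pi_n$$
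is bounded on $L^2$. So is $V+V^*=-\operatorname{div}V$. Thus $|\langle Vu,u\rangle_{\mathcal H}|\le C\|u\|^2$ for smooth $u$. Gronwall's inequality and density finish the proof. ∎

Let $d_\Omega$ be the signed distance to $\partial\Omega$, negative inside, and put $\Omega_\eta=\{d_\Omega\le\eta\}$.

**Lemma A.3.** *For small $\eta>0$ and all $y$,*
$$v(y,\Omega_{-\eta})-v(y,\Omega_\eta)\le C\eta\sup_{B(y,C\eta)}\gamma .$$

*Proof.* The sets $\Omega$ and $-\Omega$ are disjoint. By Weierstrass approximation, there is therefore an odd polynomial tangent field with $Vd_\Omega\ge1$ near $\partial\Omega$. Its flow satisfies $F_{-\eta}(\Omega)\subset\Omega_{-\eta}$ and $F_{-\eta}(\Omega_\eta)\subset\Omega$. Composing test functions with $F_{-\eta}$ and using Lemma A.2 gives
$$v(y,\Omega_{-\eta})\le e^{C\eta}v(F_\eta y),\qquad v(y,\Omega_\eta)\ge e^{-C\eta}v(F_{-\eta}y).$$
Subtract the two inequalities. ∎

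### A.4 The spectral measure of a point outside the support

Fix $x\notin\Omega$. Write $\gamma=\gamma(x)>0$, $e=e(x,\Omega)$ and $w=\phi_x-e$. Then $\hat\Sigma e=0$ and $w\perp e$.

Let $\nu$ be the spectral measure of $\hat\Sigma$ at $w$. The spectral measure at $\phi_x$ is $v(x)\delta_0+\nu$. Define
$$\Delta(h)=\int\frac{h^{2s}}{\mu+h^{2s}}\,d\nu(\mu).$$
Thus $v(x)+\Delta(h)$ is the BLL variance with $\tau$ replaced by $h^{2s}$. Also, $\nu([0,h^{2s}])\le2\Delta(h)$.

**Lemma A.4.** *There is $h_0=h_0(x)>0$ with the following properties.*

1. *For $h_X\le h\le h_0$, we have $\Delta(h)\le C\gamma h$.*
2. *If $|\nabla v(x)|\ge\alpha v(x)$, there is $\kappa=\kappa(\alpha)\ge1$ such that, for $\kappa h_X\le h\le h_0/\kappa$,*
$$\Delta(h)\ge c_\alpha\gamma h,\qquad\nu\big([(h/\kappa)^{2s},(\kappa h)^{2s}]\big)\ge c_\alpha\gamma h .$$

*Proof.* Choose $h_0\le\min\{1,\gamma\}$ so small that the bound in Lemma A.3 is at most $C\gamma\eta$ whenever $\eta\le h_0$ and $y\in B(x,h_0)$. We shrink $h_0$ further as needed.

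*Upper bound.* Let $Q$ be a plane rotation by angle $\eta\le h_0$. Then $\Omega_{-\eta}\subset Q\Omega\subset\Omega_\eta$, and rotation invariance gives $w\circ Q^{-1}=\phi_{Qx}-e(Qx,Q\Omega)$. Replacing $Qx$ by $x$ changes this vector by at most $C\eta$. By (6) and Lemma A.3, replacing $Q\Omega$ by $\Omega$ changes it by at most $C\sqrt{\gamma\eta}$. Hence
$$\|w\circ Q^{-1}-w\|^2\le C\gamma\eta .\tag{8}$$

Let $L_{ij}$ generate the coordinate-plane rotations. On degree $n$, each $L_{ij}$ is skew-adjoint with norm at most $n$, and $\sum_{i<j}L_{ij}^2=-n(n+d-1)$. Summing (8) over these planes gives
$$\sum_{n\le1/\eta}\eta^2n^2\|\Pi_nw\|^2\le C\gamma\eta .$$
Apply this with $\eta=h,h/2,h/4,\dots$ and add. Since $h\le\gamma$ absorbs the term $n=0$, we get
$$\sum_n\min\{1,h^2(1+n)^2\}\,\|\Pi_nw\|^2\le C\gamma h .\tag{9}$$

Now
$$\Delta(h)=\sup_u\frac{\langle w,u\rangle^2}{\|u\|^2+h^{-2s}\|u\|_X^2}.$$
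Since $u-Eu$ vanishes on $\Omega$, we have $\langle w,u\rangle=\langle w,Eu\rangle$. By Lemma A.1, the denominator is at least $c(\|Eu\|^2+h^{-2s}\|Eu\|_{L^2}^2)$. Therefore
$$\Delta(h)\le C\sum_n\frac{\|\Pi_nw\|^2}{1+h^{-2s}\mu_n}\le C\gamma h,$$
where the last step uses (9).

*A boundary inequality.* We claim that, for small $\eta$,
$$f=0\text{ on }\Omega_{-\eta}\quad\Longrightarrow\quad\|f\|_{L^2(\Omega)}^2\le C\eta^{2s}\|f\|^2.\tag{10}$$
Near $\partial\Omega$ we have $\sum_{i<j}(L_{ij}d_\Omega)^2=1$. So there is $C_1$ with the following property. For each $z\in\Omega\setminus\Omega_{-\eta}$, one of the rotations $\exp(\pm C_1\eta L_{ij})$ has its first $J=\lceil s\rceil$ iterates of $z$ in $\Omega_{-\eta}$.

Then $|f(z)|$ is the absolute value of the $J$-th finite difference of $f$ along that rotation. Each of these finitely many differences has squared $L^2$ norm at most
$$\sum_n\min\{2,C_1\eta n\}^{2J}\|\Pi_nf\|_{L^2}^2\le C\eta^{2s}\|f\|^2 .$$
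This proves (10).

*Lower bound.* Let $Q$ rotate $x$ by angle $\eta$ in the direction $\nabla v(x)$, and put $y=Qx$. For small $\eta$, we have $v(y)\ge v(x)+\eta|\nabla v(x)|/2$. Set
$$u=e(y,\Omega)\circ Q,\qquad f=\big(e(y,\Omega)-e(y,\Omega_\eta)\big)\circ Q .$$
Then $u(x)=\|u\|^2=v(y)$. Moreover, $f=u$ on $\Omega$ and $f=0$ on $\Omega_{-\eta}$. By (6) and Lemma A.3, $\|f\|^2\le C\gamma\eta$.

For $\eta\ge h_X$, Lemma A.1 and (10) give $\|u\|_X^2\le C\gamma\eta^{2s+1}$. Inserting $u$ in (1) yields
$$\Delta(h)\ge\tfrac12\eta|\nabla v(x)|-C\gamma\eta\,(\eta/h)^{2s}.$$
Since $|\nabla v(x)|\ge\gamma\alpha/(1+\alpha)$, taking $\eta$ to be a small multiple of $h$ gives $\Delta(h)\ge c_\alpha\gamma h$.

*Mass of a band.* By part 1, the region $\mu<(h/\kappa)^{2s}$ contributes at most $2\Delta(h/\kappa)\le C\gamma h/\kappa$ to $\Delta(h)$. The region $\mu>(\kappa h)^{2s}$ contributes at most $2\kappa^{-2s}\Delta(\kappa h)\le C\gamma h\kappa^{1-2s}$. For large $\kappa$, the band between them contributes at least half of the lower bound. The integrand is at most one, so the band has at least that much mass. ∎

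### A.5 Proof of Theorem 3.4

Define
$$G(h)=\min\{h^{4s-1}\rho^{-2},\ h^{-1},\ \tau h^{1-2s}\},\qquad \ell=\min\{\rho^{1/(2s)},(\tau\rho^2)^{1/(6s-2)}\}.$$
The first entry of $G$ is the minimum exactly when $h\le\ell$. So $G$ grows as a power up to $\ell$, and decays at least as fast as $1/h$ afterwards. Since $h_*=\max\{h_X,\ell\}$,
$$T=\tau^{1/(2s)}+G(h_*),\qquad\sum_{j\ge0}G(2^jh_X)\le CG(h_*).\tag{11}$$

*Lower bound.* Constants here may depend on $\alpha$. By (3) and Lemma A.4,
$$S^B(x)\ge S^{\rm bll}(x)\ge v(x)+c\gamma\tau^{1/(2s)}.$$
If $h_*\ge\tau^{1/(2s)}$, then $G(h_*)\le\tau^{1/(2s)}$, and we are done.

Otherwise, take $h=\kappa h_*$, and let $I$ be the band in Lemma A.4. Put
$$z=\mathbf 1_I(\hat\Sigma)\phi_x,\qquad z'=(1+\rho\hat\Sigma^{-1})z,\qquad g=Ez'.$$
Then $z(x)=\|z\|^2=\nu(I)$ and $\|z\|_X^2\le Ch^{2s}\nu(I)$. Since $g=z'$ on $X$,
$$A^\top g=\hat\Sigma(\hat\Sigma+\rho)^{-1}z'=z.$$
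Also $\|z'\|_X^2\le Ch^{2s}\|z'\|^2$, so Lemma A.1 gives $\|g\|_{L^2}^2\le Ch^{2s}\|z'\|^2$. Interpolating between $L^2$ and $H^s$,
$$\|g\|_{\mathcal G}^2\le Ch^2\|z'\|^2\le Ch^2(1+\rho h^{-2s})^2\,\nu(I).$$

In (1), give the two blocks of $\phi^B$ the weights $\xi g$ and $e$, for a scalar $\xi$. The resulting function is $\xi z+e$, and $e$ vanishes on $X$. Optimizing over $\xi$ gives
$$S^B(x)-v(x)\ge\frac{\nu(I)^2}{\|g\|_{\mathcal G}^2+\|z\|_X^2/\tau}\ge c\,\nu(I)\,\frac{G(h)}h\ge c\gamma G(h_*).$$
Together with the first bound, this proves part 1.

*Upper bound.* Let $R$ and $M$ be the Gram matrices of $k^r$ and $k^m$ on $X$, divided by $k$. Put $\vartheta=1-1/s$. We first show that
$$M\preceq C\big(R^\vartheta+h_X^{2s-2}I\big).\tag{12}$$

Let $U:L^2\to(\mathbb R^k,\|\cdot\|_X)$ keep the degrees $n\le1/h_X$ and restrict to $X$. By Lemma A.1, $\|U\|\le C$. Also $U\Lambda U^*\preceq R$.

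Hansen's (1980) inequality states that $U\Lambda^\vartheta U^*\preceq(U\Lambda U^*)^\vartheta$ for a contraction $U$ and $0<\vartheta<1$. Apply it after rescaling $U$, and use that $\mu\mapsto\mu^\vartheta$ is operator monotone. The low-degree part of $M$ is then at most $CU\Lambda^\vartheta U^*\preceq CR^\vartheta$.

For $g$ of degree above $1/h_X$, Lemma A.1 gives $\|g\|_X^2\le Ch_X^{2s-2}\|g\|_{\mathcal G}^2$. This bounds the remaining part of $M$ and proves (12).

By (2) and (12), $A^\top A\preceq q(\hat\Sigma)$, where $q(0)=0$ and
$$q(\mu)=C\,\frac{\mu\,(\mu^\vartheta+h_X^{2s-2})}{(\mu+\rho)^2}\qquad(\mu>0).\tag{13}$$
Substituting in (3),
$$S^B(x)-v(x)\le\int\min\{1+q(\mu),\tau/\mu\}\,d\nu\le2\Delta(\tau^{1/(2s)})+\int\min\{q(\mu),\tau/\mu\}\,d\nu .$$
The first term is at most $C\gamma\tau^{1/(2s)}$. We split the last integral into three ranges.

- On a shell $(h/2)^{2s}<\mu\le h^{2s}$ with $h=2^jh_X\le h_0$ and $j\ge1$, the integrand is at most $CG(h)/h$. The shell has mass at most $C\gamma h$. By (11), these shells contribute at most $C\gamma G(h_*)$.
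- The range $\mu>(h_0/2)^{2s}$ contributes $O_x(\tau)$, which is at most $\gamma\tau^{1/(2s)}$ for large $N$.
- The range $0<\mu\le h_X^{2s}$ has mass at most $C\gamma h_X$. It suffices to bound the integrand there by $CG(h_X)/h_X$.

For the last range, suppose first that $h_*>h_X$. Then $\ell>h_X$, and $q(\mu)\le Ch_X^{4s-2}\rho^{-2}=CG(h_X)/h_X$.

Suppose instead that $X$ is separated. Then $kh_X^d\le C$. Disjoint bumps interpolate any values $y$ on $X$ with squared norm at most $Ch_X^{-2s}\|y\|_X^2$. Hence $R\succeq ch_X^{2s}I$. The nonzero spectrum in the last range is therefore $\asymp h_X^{2s}$, and the shell estimate applies. This proves part 2. ∎

### A.6 Proof of Corollary 3.5

Put $\eta=\tau^{1/(d+1)}$, so that $h_X=o(\eta)$. Comparing the two entries of $\ell$ gives two cases.

- If $\rho\le\eta^{d+3}$, then $h_*\le\eta$ and $T\ge h_*^{-1}\ge\eta^{-1}$. Here $\lambda=O(N^{-2/(d+1)})=o(\lambda_c)$.
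- If $\rho>\eta^{d+3}$, then $h_*=(\tau\rho^2)^{1/(3d+7)}>\eta>h_X$. Both bounds of Theorem 3.4 apply, with
$$T\asymp N^{-1/(d+3)}+(\lambda_c/\lambda)^{(2d+4)/(3d+7)}.$$

*Part 1.* This follows from the two cases, Theorem 3.4 and Proposition 3.3. For $\lambda=0$, we have $T\ge h_X^{-1}$.

*Part 2.* Pass to a subsequence on which $T\to T_\infty\in[0,\infty]$. If $T_\infty=\infty$, the ratio diverges almost everywhere. Otherwise we are eventually in the second case. At distance $t$ from $\Omega$,
$$\limsup\frac{S^B(x)}{S^{\rm ntk}(x)}\le C(t^2+T_\infty t).$$
This is below $1/K$ on a strip of positive measure around $\Omega$.

*Part 3.* A bump of radius $\eta\ge h_X$ has squared NTK norm at most $C/\eta$. It also satisfies $\|u\|_X^2/\tau\le C\eta^d/\tau=C/\eta$. By (1),
$$S^{\rm ntk}(y)\ge c\eta=c\tau\eta^{-d}\qquad\text{for every }y.\tag{14}$$

In the first case $T\ge\eta^{-1}$ already, so assume the second. Put $h=\min\{h_*,\tau^{1/(2s)}\}\ge h_X$. For $\mu\le h^{2s}$, (13) gives $1+q(\mu)\le C\tau h^{-2s}$. Summing over the eigenvalues $\mu$ of $R$,
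$$\frac1N\sum_iS^B(x_i)\le\sum_\mu\min\{\mu(1+q(\mu)),\tau\}\le C\tau\sum_\mu\min\{1,\mu h^{-2s}\}\le C\tau h^{-d}.$$
For the last step, split $k^r$ at degree $1/h$. The low part of $R$ has rank at most $Ch^{-d}$, and the high part has trace at most $Ch^3=Ch^{2s-d}$.

The hypothesis and (14) now force $h\le C\eta$. Since $\tau^{1/(2s)}\gg\eta$, this means $h_*\le C\eta$. Therefore $T\ge c\eta^{-1}$, and Theorem 3.4 completes the proof. ∎

### A.7 Proof of Theorem 3.6

Lemma A.1 also holds for $(Z,\Omega')$. Let $\|g\|_{\mathcal G}\le1$, and split $g=g_0+g_1$ at degree $1/h$. Then
$$\|g_0\|\le Ch^{-1},\qquad\|g_1\|_{L^2}+\|g_1\|_Z+\|g_1\|_X\le Ch^{s-1},\qquad\sup_{\Omega'}|g_1|\le Ch^{1/2}.$$

The function $A^\top g$ minimizes $\|u-g\|_Z^2+h^{2s}\|u\|^2$. Comparing with $u=g_0$ shows that $f=A^\top g-g_0$ satisfies $\|f\|_Z\le Ch^{s-1}$ and $\|f\|\le Ch^{-1}$. By Lemma A.1, $\|f\|_{L^2(\Omega')}\le Ch^{s-1}$. Applying the lemma again, to $f$ on $\Omega'$ and on $X$, we obtain
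$$\sup_{\Omega'}|g-A^\top g|\le Ch^{1/2},\qquad\|g-A^\top g\|_X\le Ch^{(d+1)/2}.\tag{15}$$

The dual form of (1) is
$$S(x)=\min_{y\in\mathbb R^k}\Big\|\phi(x)-\frac1k\sum_iy_i\phi(x_i)\Big\|^2+\tau\|y\|_X^2 .$$
Its minimizer satisfies $\|y\|_X\le\sqrt{S(x)/\tau}$. By (15), exchanging $\phi^p$ and $\phi^B$ changes the vector inside the first norm by at most $Ch^{1/2}+Ch^{(d+1)/2}\|y\|_X$. Use the minimizer for the smaller of the two variances as a candidate for the larger. This gives
$$\Big|\sqrt{S^B(x)}-\sqrt{S^{\rm ntk}(x)}\Big|\le Ch^{1/2}+C\big(h^{d+1}/\tau\big)^{1/2}\sqrt{S^{\rm ntk}(x)} .$$
Divide by $\sqrt{S^{\rm ntk}(x)}$ and apply (14), with $\eta=\tau^{1/(d+1)}\ge h$. The relative error is at most
$$C(h/\eta)^{1/2}+C(h/\eta)^{(d+1)/2}\le C\big(hN^{1/(d+1)}\big)^{1/2}.\qquad∎$$
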